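# Decompounding without a distinguished logarithm: jump densities on non-compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson number of independent elements of a non-trivial connected Lie group $G$ are multiplied, and only the product is recorded. We study the recovery of their common density when the intensity is known but arbitrary and no symmetry is assumed. If $G$ is unimodular or linear, we show that compactly supported densities are identifiable at every intensity if and only if $G$ is not compact. On these non-compact groups, a kernel type estimator attains the pointwise minimax rate of direct observation over Hölder balls with a given compact support, and it is asymptotically normal when undersmoothed. For semisimple $G$ with finite centre, we also settle identifiability without any restriction on the density: it holds at every intensity if and only if $G$ has no discrete series. For $SL_m(\mathbb R)$ this means $m\ge3$.

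*Keywords:* decompounding; discrete series; identifiability; kernel estimation; Lie group; uncertainty principle

## 1. Introduction

Let $G$ be a connected Lie group of dimension $d\ge1$, with left Haar measure $dx$. Take independent $G$-valued variables $Y_1,Y_2,\ldots$ with density $f$ and an independent Poisson variable $N(\lambda)$ with mean $\lambda$, and form

$$X=Y_1Y_2\cdots Y_{N(\lambda)}.$$

An empty product is the identity. The increments of a compound Poisson process on $G$ along an equidistant time grid are independent copies of $X$. Such products describe multiple scattering, random rigid motions, and capital exposed to both claims and investment returns. Decompounding is the recovery of $f$ from observations of $X$.

We adopt the sampling scheme of van Es, Gugushvili and Spreij [8]. The intensity $\lambda$ is known, observations equal to the identity are discarded, and $Z_1,\ldots,Z_n$ are the first $n$ that remain. They are independent, with density

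$$g_f=\sum_{k\ge1}q_kf^{*k},\qquad q_k=\frac{\lambda^k}{(e^\lambda-1)\,k!},\tag{1.1}$$

where $(a*b)(x)=\int a(y)b(y^{-1}x)\,dy$.

For $G=\mathbb R$, the jump distribution function was estimated by Buchmann and Grübel [5] and Coca [6]. The density was treated in [8] by solving $e^{\lambda\phi_f}=1+(e^\lambda-1)\phi_{g_f}$ for the characteristic function $\phi_f$. When $\lambda<\log2$, the logarithmic series inverts (1.1), and it does so on every group. For larger $\lambda$, the estimator of [8] relies on the distinguished logarithm, whose branch is selected by continuity in the frequency. That estimator behaves like an ordinary kernel estimator, however large $\lambda$ is.

On a non-commutative group the Fourier transform is operator valued, and continuity no longer selects a logarithm. If two eigenvalues differ by a multiple of $2\pi i$, exponentiation merges their eigenspaces. Statistical work on groups has avoided this difficulty through symmetry. Said et al. [18] extended the method of [8] to compact Lie groups, assuming that $Y_1$ and $Y_1^{-1}$ have the same law. Kennerland [14] obtained rates on compact symmetric spaces for bi-invariant jumps, whose convolution is commutative.

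In probability theory, the identification question is part of the uniqueness problem for embedding a law in a convolution semigroup. The closest result there is due to Neuenschwander [17]: on a simply connected nilpotent group, a Poisson semigroup whose jump measure is determined by its moments is determined, among Poisson semigroups, by its law at time one. Barczy and Pap [3] treated Gaussian semigroups on the affine group.

We ask which property of the real line makes a jump density recoverable at every intensity. For compactly supported densities on unimodular or linear groups, the answer is non-compactness alone (Theorem 2.1). Under a Hölder condition, the rate and the asymptotic variance found in [8] then have exact counterparts (Theorems 2.3 and 2.4). For unrestricted densities on semisimple groups with finite centre, the answer is the absence of discrete series (Theorem 2.2). In particular, a Poisson product of $3\times3$ real matrices of determinant one always determines the density of its factors, whereas a product of $2\times2$ such matrices need not.

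No logarithm is taken in the proofs. On a unimodular group we show that $g_{f_1}=g_{f_2}$ forces convolution by $f_1-f_2$ to have finite rank, as measured by the Plancherel trace. On the line, this says that $\phi_{f_1}-\phi_{f_2}$ vanishes outside a set of finite measure. For a compactly supported difference we then conclude with an uncertainty principle, of the kind due to Amrein and Berthier [1] and Benedicks [4] and extended to unimodular groups by Arnal and Ludwig [2].

We now construct the estimator. Identify the Lie algebra with $\mathbb R^d$, and fix $r>0$ such that $\exp$ is a diffeomorphism on a neighbourhood of $\{|v|\le r\}$. Let $J(v)$ be the density of Haar measure in these coordinates, normalized by $J(0)=1$. For a kernel $w$ supported in the unit ball and a bandwidth $0<h<r$, put

$$w_h(\exp v)=\frac{w(v/h)}{h^dJ(v)},\qquad |v|<r,$$

and $w_h=0$ elsewhere. We estimate $g_f$ by

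$$g_{nh}(x)=\frac1n\sum_{j=1}^nw_h(x^{-1}Z_j).$$

Fix a bounded, continuous, strictly positive probability density $\omega$ on $G$, and write $\|u\|_\omega=\int|u|\,\omega\,dx$. Let $\mathcal F$ be a class of candidate densities that is compact in $L^1(G)$, and let $\mathcal F_n\subset\mathcal F$ be a finite $1/n$-net in $L^1(G)$. Given a pilot bandwidth $h_0$, let $\tilde f_n$ minimize $\|g_{nh_0}-g_\varphi\|_\omega$ over $\varphi\in\mathcal F_n$, with ties broken in a fixed order. The estimator is

$$\hat f_{nh}(x)=\frac1{q_1}\Big(g_{nh}(x)-\sum_{k\ge2}q_k\tilde f_n^{*k}(x)\Big).\tag{1.2}$$

Correction by estimated convolution powers is familiar from high-frequency decompounding; see Duval [7]. Here the correction is not small, and the difficulty is to prove that the pilot is accurate.

Section 2 states the results and Section 3 gives examples. Section 4 contains the proofs.

## 2. Identifiability and asymptotic properties of the estimator

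Densities that agree almost everywhere are identified. A Lie group is called linear if it has a faithful continuous finite-dimensional representation.

**Condition G.** The group $G$ is unimodular or linear.

This covers all connected matrix groups and all connected nilpotent or semisimple Lie groups.

**Theorem 2.1.** *Assume Condition G.*

*(i) Suppose that $G$ is not compact, and let $\lambda>0$. If $f_1,f_2$ are compactly supported densities with $g_{f_1}=g_{f_2}$, then $f_1=f_2$. When $G$ is unimodular, it suffices that $f_1-f_2$ has compact support.*

*(ii) If $G$ is compact, then for every sufficiently large $\lambda$ there are continuous densities $f_1\ne f_2$ with $g_{f_1}=g_{f_2}$.*

For simply connected nilpotent groups, the first assertion of (i) follows from [17].

The next theorem has no assumption on support, moments or smoothness. The rank of a group is the real dimension of a Cartan subalgebra of its Lie algebra.

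**Theorem 2.2.** *Let $G$ be semisimple with finite centre, and let $K$ be a maximal compact subgroup.*

*(i) If $\operatorname{rank}G>\operatorname{rank}K$, then for every $\lambda>0$ the map $f\mapsto g_f$ is injective on the set of all probability densities on $G$.*

*(ii) If $\operatorname{rank}G=\operatorname{rank}K$, then for every sufficiently large $\lambda$ there are continuous densities $f_1\ne f_2$ with $g_{f_1}=g_{f_2}$.*

By Harish-Chandra [10], the ranks are equal exactly when $G$ has a discrete series, that is, irreducible unitary representations with square integrable matrix coefficients.

Estimation requires a quantitative form of Theorem 2.1(i).

**Proposition 2.1.** *Let $G$ be non-compact and satisfy Condition G, and let $\lambda>0$. Suppose that the class of densities $\mathcal F$ is compact in $L^1(G)$ and that its members vanish outside one compact set $S$. Then there is $C<\infty$ such that*

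$$\|f_1-f_2\|_1\le C\,\|g_{f_1}-g_{f_2}\|_\omega\qquad\text{for all }f_1,f_2\in\mathcal F.$$

Let $\beta>0$, and let $l$ be the largest integer strictly below $\beta$. The $C^\beta$ norm of a function on $\{|v|<r\}$ is the sum of the supremum norms of its derivatives of orders $0,\ldots,l$ and the $(\beta-l)$-Hölder seminorms of its derivatives of order $l$.

**Condition F.** The density $f$ belongs to $\mathcal F=\mathcal F(\beta,L,S)$. This is the class of densities that vanish outside the compact set $S$ and for which $v\mapsto f(x\exp v)$ has $C^\beta$ norm at most $L$ for every $x\in G$.

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact in $L^1(G)$. We use this class and $h_0=(r/2)n^{-1/(2\beta+d)}$ to define the pilot.

**Condition W.** The kernel $w$ is bounded, measurable and supported in the unit ball. It integrates to one, and its moments of orders $1,\ldots,l$ vanish.

The error of (1.2) can be compared with that of an ordinary kernel estimator. Below, constants may depend on $G,\lambda,\mathcal F,w,\omega$, but not on $n$ or $h$.

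**Proposition 2.2.** *Let $G$ be non-compact, let $\lambda>0$, and assume Conditions G, F and W. Then*

$$\hat f_{nh}(x)-f(x)=\frac{g_{nh}(x)-g_f(x)}{q_1}+R_n(x),\qquad \sup_{f\in\mathcal F}\mathrm E\sup_{x\in G}R_n(x)^2\le Cn^{-2\beta/(2\beta+d)}.$$

**Theorem 2.3.** *Under the assumptions of Proposition 2.2,*

$$\sup_{f\in\mathcal F}\sup_{x\in G}\mathrm E\big(\hat f_{nh}(x)-f(x)\big)^2\le C\Big(h^{2\beta}+\frac1{nh^d}\Big).$$

*For $h=h_0$ the bound is of order $n^{-2\beta/(2\beta+d)}$. This order is optimal: if, for some $L_0<L$, the class $\mathcal F(\beta,L_0,S)$ contains a density that is positive at $x$, then*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal F}\ n^{2\beta/(2\beta+d)}\,\mathrm E\big(T_n-f(x)\big)^2>0,$$

*where $T_n$ ranges over all estimators based on $Z_1,\ldots,Z_n$.*

Thus, at every fixed intensity, the rate is the same as if the jumps were observed directly. For a limit law we undersmooth.

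**Condition H.** The bandwidth satisfies $nh^d\to\infty$ and $nh^{2\beta+d}\to0$.

**Theorem 2.4.** *Let $G$ be non-compact, let $\lambda>0$, and assume Conditions G, F, W and H. If $g_f(x)>0$, then*

$$\sqrt{nh^d}\,\big(\hat f_{nh}(x)-f(x)\big)\xrightarrow{\ \mathcal D\ }N\Big(0,\ \frac{(e^\lambda-1)^2}{\lambda^2}\,g_f(x)\int w(v)^2\,dv\Big).$$

The variance has the form obtained in [8] on the line.

**Remark 2.1.** For unimodular $G$, the proofs of all these statements except the two parts (ii) use only $q_1>0$ and $\sum kq_k<\infty$. They therefore apply to any known count law with finite mean and $\mathrm P(N=1)>0$. One sets $q_k=\mathrm P(N=k\mid N>0)$ and replaces $(e^\lambda-1)/\lambda$ by $1/q_1$.

**Remark 2.2.** The constant in Proposition 2.1 comes from a compactness argument and is not explicit. We make no claim about the computational cost of the pilot or about rates without the support restriction. Theorem 2.1 leaves open the groups that are neither unimodular nor linear.

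## 3. Examples

**Rigid motions and affine maps.** The group of orientation-preserving rigid motions of $\mathbb R^3$ is unimodular and non-compact. A compactly supported density of rigid motions is therefore identifiable at every intensity. This includes its rotational marginal, although Theorem 2.1(ii) shows that the accumulated rotation alone need not determine that marginal.

The group of maps $c\mapsto ac+b$ with $a>0$ is linear but not unimodular. In an insurance model, $a$ is a return factor and $-b$ is a claim. Under Condition F, their joint density can be estimated at the rate $n^{-\beta/(2\beta+2)}$ from the affine maps accumulated over whole periods.

**Products of matrices.** The ranks of $SL_m(\mathbb R)$ and $SO(m)$ are $m-1$ and $\lfloor m/2\rfloor$. Hence Theorem 2.2(i) applies exactly when $m\ge3$. It also applies to every complex semisimple group and to the Lorentz group $SO_0(3,1)$. The real symplectic groups fall under part (ii).

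**An explicit pair on $SL_2(\mathbb R)$.** Put

$$\alpha(x)=\tfrac12\big(x_{11}+x_{22}+i(x_{12}-x_{21})\big).$$

For an integer $k\ge3$, the function $\alpha^{-k}$ is the diagonal matrix coefficient of an extreme weight vector in a discrete series representation. The image of Haar measure under $|\alpha|^2$ is a multiple of Lebesgue measure on $[1,\infty)$. The idempotent in Lemma 4.5 below therefore has $L^1$ norm

$$\frac{\int|\alpha|^{-k}}{\int|\alpha|^{-2k}}=\frac{2(k-1)}{k-2}.$$

With a normalizing constant $c_k$, the proof of that lemma shows that

$$f_\pm=c_k\big(|\alpha|^{-k}\pm\theta\operatorname{Im}\alpha^{-k}\big),\qquad\theta=\frac{4\pi(k-1)}{\lambda(k-2)},$$

are densities with $g_{f_+}=g_{f_-}$ whenever $\theta\le1$. If $\lambda>4\pi$ and $k$ is large, both are strictly positive and real analytic, and $\mathrm E\|Y_1\|^s<\infty$ for $0<s<k-2$. So compact support in Theorem 2.1(i) cannot be replaced by a finite moment of any fixed order.

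## 4. Proofs

Write $\bar q=\sum kq_k$. For densities $f_1,f_2$, define a bounded operator on complex $L^1(G)$ by

$$\mathcal T_{f_1,f_2}u=\sum_{i,j\ge0}q_{i+j+1}\,f_1^{*i}*u*f_2^{*j}.$$

A zeroth power is the unit mass $\delta$ at the identity. Telescoping $f_1^{*k}-f_2^{*k}$ gives

$$g_{f_1}-g_{f_2}=\mathcal T_{f_1,f_2}(f_1-f_2),\qquad\|\mathcal T_{f_1,f_2}\|\le\bar q.\tag{4.1}$$

The first four lemmas concern the injectivity of this operator on compactly supported functions.

Let $\mathcal M$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$. For $A\in\mathcal M$ and $t>0$, the generalized singular numbers and their geometric means are

$$s_t(A)=\inf\{c\ge0:\tau(\mathbf 1_{(c,\infty)}(|A|))\le t\},\qquad\gamma_t(A)=\exp\Big(\frac1t\int_0^t\log s_y(A)\,dy\Big).$$

The function $t\mapsto s_t(A)$ is non-increasing and bounded by $\|A\|$. From Fack and Kosaki ([9], Lemma 2.5 and Theorem 4.2) we take the inequalities

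$$s_{2t}(A+B)\le s_t(A)+s_t(B),\qquad s_t(VAW)\le\|V\|\,\|W\|\,s_t(A),\qquad\gamma_t(AB)\le\gamma_t(A)\gamma_t(B).\tag{4.2}$$

**Lemma 4.1.** *Let $A,B\in\mathcal M$ have norm at most one, and suppose that $s_t(A)\to0$ and $s_t(B)\to0$ as $t\to\infty$. If $U\in\mathcal M$ satisfies*

$$U=\sum_{i+j\ge1}c_{ij}A^iUB^j,\qquad\kappa:=\sum_{i+j\ge1}|c_{ij}|<\infty,$$

*then the projection onto the closure of the range of $U$ has finite trace.*

**Proof.** Iterating the equation $2k$ times expresses $U$ as a combination of terms $A^iUB^j$ with $i+j\ge2k$. The absolute values of the coefficients sum to at most $\kappa^{2k}$. Each term has $i\ge k$ or $j\ge k$, so

$$U=A^kV_k+W_kB^k,\qquad\|V_k\|,\|W_k\|\le\kappa^{2k}\|U\|.$$

By monotonicity and (4.2), $s_t(A^k)\le\gamma_t(A^k)\le\gamma_t(A)^k$, and likewise for $B$. Thus

$$s_{2t}(U)\le\|U\|\Big(\big(\kappa^2\gamma_t(A)\big)^k+\big(\kappa^2\gamma_t(B)\big)^k\Big).$$

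Jensen's inequality gives $\gamma_t(A)\le t^{-1}\int_0^ts_y(A)\,dy\to0$. We can therefore fix $t$, independently of $k$, such that $\kappa^2\gamma_t(A)<1$ and $\kappa^2\gamma_t(B)<1$. Letting $k\to\infty$ yields $s_{2t}(U)=0$.

By normality of the trace, $\tau(\mathbf 1_{(0,\infty)}(|U|))\le2t$. By the polar decomposition, the range projection has the same trace. ∎

The passage to non-unimodular groups will require matrix-valued functions. Let $M_p$ denote the complex $p\times p$ matrices. In $L^1(G;M_p)$ we use the operator norm on $M_p$, and in $L^2(G;M_p)$ the Hilbert–Schmidt norm.

**Lemma 4.2.** *Let $G$ be unimodular and non-compact. Let $a,b,u\in L^1(G;M_p)$, with $\|a\|_1,\|b\|_1\le1$ and $u$ compactly supported. If*

$$u=\sum_{i+j\ge1}c_{ij}\,a^{*i}*u*b^{*j},\qquad\sum_{i+j\ge1}|c_{ij}|<\infty,$$

*then $u=0$.*

**Proof.** Let $\Lambda(a)$ be the operator $\varphi\mapsto a*\varphi$ on $L^2(G;\mathbb C^p)$, and let $\mathcal M$ be the von Neumann algebra generated by all such operators. Since $G$ is unimodular, $\mathcal M$ carries the Plancherel trace $\tau$. This trace is faithful, normal and semifinite. An operator $A\in\mathcal M$ satisfies $\tau(A^*A)<\infty$ exactly when it is left convolution by some $k\in L^2(G;M_p)$, and then $\tau(A^*A)=\|k\|_2^2$. See [20, Section VII.3] for $p=1$, and tensor with the matrix trace for general $p$.

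Given $\eta>0$, write $a=a'+a''$ with $a'$ continuous and compactly supported and $\|a''\|_1\le\eta$. Chebyshev's inequality and (4.2) give

$$s_{2t}(\Lambda(a))\le t^{-1/2}\|a'\|_2+\eta.$$

So $s_t(\Lambda(a))\to0$, and the same holds for $b$. By Lemma 4.1, the range projection $P$ of $\Lambda(u)$ has finite trace. Hence $P$ has an integral kernel $k(xy^{-1})$ with $k\in L^2(G;M_p)$. For compact $E\subset G$, the operator $\mathbf 1_EP$ is then Hilbert–Schmidt, with squared norm $\tau(P)\int_Edx$.

Suppose that $u\ne0$. Choose a continuous compactly supported $\varphi$ with $\xi=u*\varphi\ne0$. Then $\xi$ is continuous and compactly supported. Its right translates $\xi_x(y)=\xi(yx)$ all lie in the range of $P$, since right translation commutes with $\Lambda(u)$.

For a relatively compact neighbourhood $O$ of the identity, let $W(O)$ be the span of $\{\xi_x:x\in O\}$. Its elements vanish outside one compact set $E$, so the compact operator $\mathbf 1_EP$ is the identity on $W(O)$. It follows that $W(O)$ is finite-dimensional.

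Choose $O$ for which this dimension is minimal, and a symmetric neighbourhood $O'$ with $O'O'\subset O$. By minimality, $W(O')=W(O)$. Translation by any element of $O'$ maps $W(O')$ into $W(O)$, and hence preserves this space. Since $G$ is connected, $O'$ generates $G$. Therefore every right translate of $\xi$ vanishes outside the same compact set. As $\xi\ne0$, the group must be compact, which is a contradiction. ∎

The next proof examines the lowest non-vanishing moment along a normal subgroup. Moment recursions also underlie the nilpotent result of [17].

**Lemma 4.3.** *Let $G$ be non-compact and satisfy Condition G. If $a,b,u\in L^1(G;M_p)$ have compact support and $a*u-u*b=u$, then $u=0$.*

**Proof.** A connected linear Lie group has a closed, normal, simply connected solvable subgroup $B$ such that $G/B$ is reductive, and hence unimodular [13, Section 16.2]. We prove the assertion, for all $p$, for every non-compact connected Lie group that has such a subgroup $B$ with unimodular quotient. The subgroup $B$ may be trivial. We use induction on the dimension.

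If $G$ is unimodular, rescale $a$ and $b$ and apply Lemma 4.2.

Otherwise $B$ is non-trivial. The last non-trivial term $V$ of its derived series is closed and normal in $G$, and is isomorphic to some $\mathbb R^{d'}$ with $d'\ge1$. The modular function of $G$ is trivial on $V$, because $V$ is closed, normal and unimodular. It therefore descends to a non-trivial continuous homomorphism from $Q=G/V$ to $(0,\infty)$, so $Q$ is not compact. The induction hypothesis applies to $Q$, with the subgroup $B/V$.

Write $\bar x$ for the image of $x$ in $Q$. Choose a Borel section $\sigma:Q\to G$ that maps compact sets to relatively compact sets, and write $x=v(x)\sigma(\bar x)$ with $v(x)\in V$. In additive notation on $V$,

$$v(xy)=v(x)+\vartheta(\bar x)v(y)+c(\bar x,\bar y),\tag{4.3}$$

where $\vartheta:Q\to GL_{d'}(\mathbb R)$ is the conjugation action and $c$ is Borel and locally bounded.

Regard integrable functions as measures. Let $u_k$ be the image on $Q$ of $v(x)^{\otimes k}\otimes u(dx)$. This is an absolutely continuous, compactly supported measure with values in the $(d')^kp\times p$ matrices. Use the same notation for other functions. If every $u_k$ vanishes, polynomial approximation in $v$ gives $u=0$.

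Suppose instead that $k\ge0$ is the least index with $u_k\ne0$. To compute $(a*u)_k$, expand the $k$th tensor power of (4.3) and integrate against $a(dx)u(dy)$. For fixed $x$, a term of degree less than $k$ in $v(y)$ has coefficients depending only on $\bar y$. By the minimality of $k$, it contributes zero. Only the term $(\vartheta(\bar x)v(y))^{\otimes k}$ remains, so

$$(a*u)_k=\tilde a*u_k,\qquad\tilde a(d\bar x)=\vartheta(\bar x)^{\otimes k}\otimes a_0(d\bar x).$$

In $(u*b)_k$, for the same reason, only the term $v(x)^{\otimes k}$ remains, so $(u*b)_k=u_k*b_0$. Consequently

$$\tilde a*u_k-u_k*b_0=u_k\quad\text{on }Q.$$

Pad $u_k$ and $b_0$ with zeros to make all matrices square and of one size. The induction hypothesis gives $u_k=0$, a contradiction. ∎

**Lemma 4.4.** *Let $G$ be non-compact and satisfy Condition G. Let $f_1,f_2$ be densities, assumed compactly supported if $G$ is not unimodular. If $u\in L^1(G)$ has compact support and $\mathcal T_{f_1,f_2}u=0$, then $u=0$.*

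**Proof.** For unimodular $G$, apply Lemma 4.2 with $c_{ij}=-q_{i+j+1}/q_1$.

In the other case, consider the commuting contractions $\mathcal Lu=f_1*u$ and $\mathcal Ru=u*f_2$ of $L^1(G)$. Put $D=\lambda(\mathcal L-\mathcal R)$ and $\Psi(z)=(e^z-1)/z$. The identity of entire functions

$$\sum_{i,j\ge0}\frac{\lambda^{i+j+1}}{(i+j+1)!}s^it^j=\frac{e^{\lambda s}-e^{\lambda t}}{s-t}=\lambda e^{\lambda t}\,\Psi(\lambda(s-t))$$

shows that $(e^\lambda-1)\mathcal T_{f_1,f_2}=\lambda e^{\lambda\mathcal R}\Psi(D)$. Hence $\Psi(D)u=0$.

Factor

$$\Psi(z)=\Psi_0(z)\prod_{0<|k|\le\lambda/\pi}(z-2\pi ik).$$

The entire function $\Psi_0$ has no zero in $\{|z|\le2\lambda\}$, which contains the spectrum of $D$. So $\Psi_0(D)$ is invertible, and the product of the operators $D-2\pi ik$ annihilates $u$.

If $u\ne0$, apply these factors one at a time and let $u'$ be the last non-zero function obtained. It has compact support and satisfies $Du'=2\pi iku'$ for some $k\ne0$. This contradicts Lemma 4.3 with $a=\lambda f_1/(2\pi ik)$ and $b=\lambda f_2/(2\pi ik)$. ∎

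The negative statements use the classical aliasing of generators by multiples of $2\pi i$; compare Speakman [19] for Markov chains.

**Lemma 4.5.** *Let $G$ be unimodular, let $T\subset G$ be a torus, and let $\Pi$ be an irreducible unitary representation of $G$. Suppose that a unit vector $\xi$ transforms under $T$ by a non-trivial character and that $x\mapsto\langle\xi,\Pi(x)\xi\rangle$ is integrable. Then for every sufficiently large $\lambda$ there are continuous densities $f_+\ne f_-$ with $g_{f_+}=g_{f_-}$.*

**Proof.** The matrix coefficient is bounded, and so square integrable. Let $d_\Pi$ be the formal degree, and put $\varepsilon(x)=d_\Pi\langle\xi,\Pi(x)\xi\rangle$. The Schur orthogonality relations give $\varepsilon*\varepsilon=\varepsilon$. The complex conjugate $\bar\varepsilon$ is then idempotent as well.

Say that a function $a$ has type $\chi$, for a character $\chi$ of $T$, if $a(txt')=\chi(tt')a(x)$ for $t,t'\in T$. The substitution $y\mapsto yt$ in the convolution integral shows that functions of different types have convolution zero.

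The function $\varepsilon$ has some type $\chi\ne1$, so $\int\varepsilon=0$. Since $T$ is connected, also $\chi^2\ne1$. Thus $\varepsilon$, $\bar\varepsilon$ and $f_0=|\varepsilon|/\|\varepsilon\|_1$ have three different types. In particular, they commute under convolution and $\operatorname{Im}\varepsilon\ne0$.

For $\lambda\ge2\pi\|\varepsilon\|_1$, the functions

$$f_\pm=f_0\pm\frac{2\pi}\lambda\operatorname{Im}\varepsilon$$

are distinct continuous probability densities. We have $\lambda f_\pm=\lambda f_0\mp\pi i\varepsilon\pm\pi i\bar\varepsilon$. The convolution exponential of a multiple of an idempotent is $\exp_*(c\varepsilon)=\delta+(e^c-1)\varepsilon$. Therefore

$$\delta+(e^\lambda-1)g_{f_\pm}=\exp_*(\lambda f_\pm)=\exp_*(\lambda f_0)*(\delta-2\varepsilon)*(\delta-2\bar\varepsilon),$$

and the right side does not depend on the sign. ∎

**Proof of Theorem 2.1.** Part (i) follows from (4.1) and Lemma 4.4. For (ii), take a non-trivial irreducible representation of the compact group $G$. The conjugates of a maximal torus cover $G$, so this representation has a non-zero weight. Apply Lemma 4.5 to a corresponding weight vector. ∎

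**Proof of Theorem 2.2.** We begin with (ii). When the ranks are equal, $G$ has a non-trivial irreducible unitary representation whose $K$-finite matrix coefficients are integrable. For compact $G$ this is clear. Otherwise, take a discrete series representation of the adjoint group with a sufficiently regular parameter (Hecht and Schmid [12]), and pull it back through the finite covering.

The Lie algebra of $K$ meets every simple ideal of the Lie algebra of $G$ non-trivially. So no proper closed normal subgroup contains $K$, and the representation is non-trivial on $K$. Since $K$ is connected, there is a $K$-finite vector of non-zero weight for a maximal torus of $K$. Lemma 4.5 applies.

For (i), we recall the representations in the Plancherel formula; see [15, Chapters V and VII] for the integration formulas. Let $P=MAN_P$ be the Langlands decomposition of a parabolic subgroup. Let $\mathfrak a$ be the Lie algebra of $A$, and let $\rho\in\mathfrak a^*$ be half the sum of the roots of $\mathfrak a$ in the Lie algebra of $N_P$, with multiplicities. If $P\ne G$, then $\rho\ne0$.

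Write $x\in\mathbf k(x)\mathbf m(x)e^{H(x)}N_P$ according to $G=KMAN_P$. For a unitary representation $\sigma$ of $M$ and $\nu\in\mathfrak a^*$, the induced unitary representation $\Pi_\nu=\Pi_{P,\sigma,\nu}$ acts on square integrable, $(K\cap M)$-equivariant functions on $K$ by

$$(\Pi_\nu(x)\varphi)(k)=e^{-(i\nu+\rho)(H(x^{-1}k))}\,\sigma(\mathbf m(x^{-1}k))^{-1}\varphi(\mathbf k(x^{-1}k)).\tag{4.4}$$

With normalized Haar measure on $K$,

$$\int_Ke^{-2\rho(H(x^{-1}k))}\,dk=1\qquad(x\in G).\tag{4.5}$$

For $u\in L^1(G)$ put $\Pi_\nu(u)=\int u(x)\Pi_\nu(x)\,dx$.

Harish-Chandra's Plancherel theorem [11] expresses $\|\psi\|_2^2$, for $\psi\in C_c^\infty(G)$, as the integral of $\|\Pi_{P,\sigma,\nu}(\psi)\|_{\mathrm{HS}}^2$ against a positive measure on the triples $(P,\sigma,\nu)$ with $\sigma$ in the discrete series of $M$. Under the assumption of (i), only proper subgroups $P$ occur. Applying the formula to $u*\psi$ gives

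$$\|u*\psi\|_2\le\sup_{P\ne G,\,\sigma,\,\nu}\|\Pi_{P,\sigma,\nu}(u)\|\;\|\psi\|_2,\tag{4.6}$$

first for $u\in C_c^\infty(G)$ and then, by density, for $u\in L^1(G)$.

Suppose that $g_{f_1}=g_{f_2}$, and put $u=f_1-f_2$. Fix $P\ne G$ and $\sigma$. By (4.6), it is enough to prove that $\Pi_\nu(u)=0$ for all $\nu$.

We first treat large $\nu$. For $\psi\in C_c^\infty(G)$, the operator $\Pi_\nu(\psi)$ has, on $K\times K$, the operator-valued kernel

$$(k,k')\mapsto\int_{M\times A\times N_P}\psi\big(k(man)^{-1}k'^{-1}\big)\,e^{(\rho-i\nu)(\log a)}\,\sigma(m)^{-1}\,dm\,da\,dn,$$

with suitably normalized Haar measures. The integration is over a compact set that does not depend on $k,k'$. Integration by parts in $\log a$ gives $\|\Pi_\nu(\psi)\|=O(|\nu|^{-1})$. By approximation in $L^1$,

$$\eta(\nu):=\max\big(\|\Pi_\nu(f_1)\|,\|\Pi_\nu(f_2)\|\big)\to0\qquad\text{as }|\nu|\to\infty.$$

Apply $\Pi_\nu$ to $\mathcal T_{f_1,f_2}u=0$. As $\eta(\nu)\le1$, we obtain

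$$q_1\|\Pi_\nu(u)\|\le\bar q\,\eta(\nu)\,\|\Pi_\nu(u)\|.$$

So $\Pi_\nu(u)=0$ for all sufficiently large $|\nu|$.

To reach the remaining $\nu$, we use the holomorphic extension of the transform of an integrable function to a strip, a phenomenon familiar from Kunze and Stein [16]. Fix $\nu\in\mathfrak a^*$ and continuous vectors $\varphi_1,\varphi_2$. For complex $z$ with $|\operatorname{Im}z|<1$, define $\langle\Pi_{\nu+z\rho}(x)\varphi_1,\varphi_2\rangle$ by (4.4). It is holomorphic in $z$. The scalar factor in (4.4) has modulus

$$e^{-(1-\operatorname{Im}z)\rho(H(x^{-1}k))}\le1+e^{-2\rho(H(x^{-1}k))}.$$

By (4.5), the matrix coefficient is bounded by $2\|\varphi_1\|_\infty\|\varphi_2\|_\infty$, uniformly in $x$ and $z$. Hence

$$z\mapsto\int u(x)\langle\Pi_{\nu+z\rho}(x)\varphi_1,\varphi_2\rangle\,dx$$

is holomorphic in the strip. Since $\rho\ne0$, it vanishes for all large real $z$, and therefore at $z=0$. Continuous vectors are dense, so $\Pi_\nu(u)=0$. ∎

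**Proof of Proposition 2.1.** Suppose that no such constant exists. By (4.1), there are $f_{1,n}\ne f_{2,n}$ in $\mathcal F$ such that

$$u_n=\frac{f_{1,n}-f_{2,n}}{\|f_{1,n}-f_{2,n}\|_1}\quad\text{and}\quad\mathcal T_n=\mathcal T_{f_{1,n},f_{2,n}}\quad\text{satisfy}\quad\|\mathcal T_nu_n\|_\omega\to0.$$

Along a subsequence, $f_{1,n}\to f_1$ and $f_{2,n}\to f_2$ in $L^1$, with limits in $\mathcal F$, and $u_n$ converges weak-$*$ in the space of measures on $S$.

For $a\in L^1(G)$, the maps $x\mapsto a*\delta_x$ and $x\mapsto\delta_x*a$ are continuous from $S$ to $L^1(G)$. By a partition of unity, each is a uniform limit of finite sums $\sum\psi_j(x)a_j$ with $\psi_j\in C(S)$ and $a_j\in L^1(G)$. Hence $a*u_n$ and $u_n*a$ converge in $L^1$.

It follows that $f_{1,n}^{*i}*u_n*f_{2,n}^{*j}$ converges in $L^1$ whenever $i+j\ge1$. These terms have norm at most one and $\bar q<\infty$, so $\mathcal T_nu_n-q_1u_n$ converges in $L^1$.

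Since $\omega$ is bounded away from zero on $S$, we also have $\mathbf 1_S\mathcal T_nu_n\to0$ in $L^1$. Thus $u_n=\mathbf 1_Su_n$ converges in $L^1$ to some $u$ supported in $S$, with $\|u\|_1=1$. Then $\mathcal T_nu_n\to\mathcal T_{f_1,f_2}u$ in $L^1$, so $\mathcal T_{f_1,f_2}u=0$. This contradicts Lemma 4.4. ∎

**Proof of Proposition 2.2.** We have $g_f=\mu*f$ for the probability measure $\mu=\sum q_kf^{*(k-1)}$. So $g_f$ is an average of left translates of $f$, and $v\mapsto g_f(x\exp v)$ has $C^\beta$ norm at most $L$ for every $x$. By left invariance,

$$\mathrm Eg_{nh}(x)=\int w(v)g_f(x\exp(hv))\,dv,\qquad h^d\,\mathrm Ew_h(x^{-1}Z_1)^2=\int\frac{w(v)^2g_f(x\exp(hv))}{J(hv)}\,dv.\tag{4.7}$$

Taylor's formula and Condition W now give, uniformly in $x\in G$ and $f\in\mathcal F$,

$$|\mathrm Eg_{nh}(x)-g_f(x)|\le Ch^\beta,\qquad\operatorname{Var}g_{nh}(x)\le\frac C{nh^d}.\tag{4.8}$$

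Compare $\tilde f_n$ with a point of $\mathcal F_n$ within $1/n$ of $f$. The minimizing property and (4.1) yield

$$\|g_{\tilde f_n}-g_f\|_\omega\le2\|g_{nh_0}-g_f\|_\omega+\bar q\,\|\omega\|_\infty/n.$$

Since $\omega$ is a probability density, Jensen's inequality, (4.8) and Proposition 2.1 imply

$$\sup_{f\in\mathcal F}\mathrm E\|\tilde f_n-f\|_1^2\le Cn^{-2\beta/(2\beta+d)}.\tag{4.9}$$

Put $u=f-\tilde f_n$. By (1.1) and (1.2),

$$R_n=\frac1{q_1}\sum_{i+j\ge1}q_{i+j+1}\,f^{*i}*u*\tilde f_n^{*j}.$$

If $j\ge1$, the inequality $\|a*b\|_\infty\le\|a\|_1\|b\|_\infty$ bounds the convolution by $L\|u\|_1$. If $j=0$, it bounds the convolution by $\|f*u\|_\infty$. With $\Delta$ the modular function,

$$|(f*u)(x)|=\Big|\int_Sf(xy^{-1})u(y)\Delta(y)^{-1}\,dy\Big|\le L\max_S\Delta^{-1}\,\|u\|_1.$$

Hence $\sup_x|R_n(x)|\le C\|u\|_1$, and (4.9) completes the proof. ∎

**Proof of Theorem 2.3.** The upper bound follows from Proposition 2.2 and (4.8), because

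$$n^{-2\beta/(2\beta+d)}\le\max\{h^{2\beta},(nh^d)^{-1}\}.$$

For the lower bound, take $f_0\in\mathcal F(\beta,L_0,S)$ with $f_0(x)>0$. Let $\psi$ be smooth and supported in the unit ball, with $\int\psi=0$ and $\psi(0)=1$. Define $\psi_h$ in the same way as $w_h$, and put

$$f_1(y)=f_0(y)+c\,h^{\beta+d}\psi_h(x^{-1}y),\qquad h=n^{-1/(2\beta+d)}.$$

The perturbation integrates to zero. In each chart $v\mapsto y\exp v$, its derivatives of order $j\le l+1$ are bounded by $Cch^{\beta-j}$. The constant is uniform in $y$, since only base points in a fixed compact set matter. Its $C^\beta$ norm in these charts is therefore at most $Cc$. Also, $f_0$ is bounded away from zero near $x$. So $f_1\in\mathcal F$ for a small fixed $c>0$ and all large $n$.

The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(f_1,f_0)\le\int_{\{f_0>0\}}\frac{(f_1-f_0)^2}{f_0}\le Ch^{2\beta+d}=\frac Cn.$$

An observation $Z_j$ is a function of a count with law $(q_k)$ and of that many independent jumps. The data processing inequality gives $n\,\mathrm{KL}(g_{f_1},g_{f_0})\le n\bar q\,\mathrm{KL}(f_1,f_0)\le C$.

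The two laws of the sample thus have bounded divergence, while $f_1(x)-f_0(x)=cn^{-\beta/(2\beta+d)}$. The two-point bound [21, Theorem 2.2] gives the assertion. ∎

**Proof of Theorem 2.4.** Condition H implies $h\to0$. It also gives $\sqrt{nh^d}\,h^\beta\to0$ and

$$nh^d\,n^{-2\beta/(2\beta+d)}=(nh^{2\beta+d})^{d/(2\beta+d)}\to0.$$

By (4.8) and Proposition 2.2, the bias of $g_{nh}(x)$ and the remainder $R_n(x)$ are therefore negligible after multiplication by $\sqrt{nh^d}$.

The variable $\sqrt{nh^d}\,(g_{nh}(x)-\mathrm Eg_{nh}(x))$ is a sum of independent centred terms, each bounded by $C(nh^d)^{-1/2}\to0$. By (4.7), its variance converges to $g_f(x)\int w^2$. Lindeberg's theorem and $q_1=\lambda/(e^\lambda-1)$ finish the proof. ∎
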